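\documentclass[onecolumn, 11pt, letterpaper]{article}

\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Round-Robin Approximation for the\\ Submodular Multiple Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The submodular multiple knapsack problem (SMKP) asks for a packing of elements into bins of arbitrary budgets that maximizes a monotone submodular profit.
Sun, Zhang and Zhang~[ESA23] gave a deterministic combinatorial $(1-e^{-1}-\epsilon)$-approximation algorithm for it.
Their proof imports a multi-level grouping lemma, treats two kinds of bins by different methods, and repairs bins that overflow.
We give a short, self-contained proof of their theorem that needs none of these steps.
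After guessing a few elements and cutting the largest bins into pieces, our algorithm sorts the bins and packs them in $k=O(1/\epsilon)$ rounds, taking every $k$-th bin in each round.
Every bin is packed by the same rule, and none overflows.
The exponent of the running time drops from $O(1/\epsilon^9)$ to $O(1/\epsilon^3)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \emph{multiple knapsack problem} (MKP), $n$ elements with costs and profits compete for space in $m$ bins.
The elements placed in a bin may cost at most its budget in total, and the packed profit should be as large as possible.
The \emph{submodular multiple knapsack problem} (SMKP) replaces the sum of profits by a monotone submodular function of the packed set.

With one bin and unit costs, SMKP is submodular maximization under a cardinality constraint.
There the greedy algorithm has ratio $1-e^{-1}$~\cite{NWF78}, and no better constant is possible with polynomially many value queries~\cite{NW78}.
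Fairstein et al.~\cite{FKNRS20} came within $\epsilon$ of this ratio for general SMKP by a randomized algorithm.
Sun, Zhang and Zhang~\cite{SZZ23} then showed that randomness is not needed.

To our knowledge, the proof in~\cite{SZZ23} is the simplest one so far, but it still has several layers.
It first solves the case of identical bins, through a three-case analysis and a stock of reserved bins for overflowing elements.
It then invokes a lemma of~\cite{FKNRS20} that rounds the budgets into blocks of geometrically growing size.
Finally, it handles blocks consisting of one bin by a separate routine.
In this paper, we prove the same theorem directly, using nothing beyond the basic properties of submodular functions.

\begin{theorem}
\label{thm:main}
For every fixed $\epsilon>0$, SMKP can be approximated within $1-e^{-1}-\epsilon$ in polynomial time by a deterministic combinatorial algorithm.
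\end{theorem}

\subsection{Technique Overview}

Fix an integer $k$ of order $1/\epsilon$.

\subsubsection{A Single Bin}

We show how to fill one bin with a $1/(k+2)$ fraction of the profit of any $k$ bins that are no larger.
As in~\cite{SZZ23}, large elements are enumerated and small elements are chosen greedily.
The difference is that we run the greedy algorithm once, \emph{before} the enumeration.
All $k$ bins can then be compared with the same greedy set at the same density, so no case distinction arises.

\subsubsection{The General Case}

Sort the bins by non-increasing budget.
Bin $j$ is at least as large as each of the bins $j,\ldots,j+k-1$, so it can collect about $1/k$ of what they hold in an optimal solution.
The budgets need not be equal for this, and we never round them.
Consequently, for each $1\le r\le k$, the bins $r,r+k,r+2k,\ldots$ collect about $1/k$ of the profit that is still missing.
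After $k$ such rounds, the ratio is about $1-(1-1/k)^k$.

This argument overlooks only the contents of the first $k$ bins.
They are cheap to give up if the $k^2$ largest budgets are equal, because we may then choose which $k$ of these bins come first.
Any instance can be brought to this form by cutting bins fewer than $k^2$ times.
Each cut destroys at most one element of the optimal solution, and this loss is negligible once the $k^3$ most valuable elements have been guessed.

\subsection{Related Work}

MKP has a PTAS, due to Kellerer~\cite{Kellerer99} for identical bins and to Chekuri and Khanna~\cite{CK05} in general.
For SMKP with one bin, Sviridenko~\cite{Sviridenko04} obtained the ratio $1-e^{-1}$, extending~\cite{KMN99}.
For many bins, Feldman~\cite{Feldman13} obtained $1/9-o(1)$ before the results of~\cite{FKNRS20,SZZ23}.
Fairstein, Kulik and Shachnai~\cite{FKS21} gave randomized algorithms that also allow additional constraints or non-monotone profits.
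Recently, Alem\'an Espinosa, Ibrahimpur and Swamy~\cite{AIS26} obtained a constant ratio for a generalization in which a norm of the bin loads is bounded.

Our proof borrows several ideas.
From~\cite{SZZ23}, the closest work, come the goal of giving one bin the average profit of many, the use of the largest bins a fraction at a time, and the analysis by rounds, whose inspiration they credit to~\cite{BV14}.
Augmenting every prefix of one greedy run is the idea of \textsc{Greedy+Max}~\cite{YZA20}.
Letting a bin stand in for smaller ones, and emptying a few bins of low value, are forms of the shifting argument of~\cite{FL81,FKNRS20}.
Guessing the most valuable elements is classical~\cite{Sahni75,KMN99}, as is the additive lower bound on a submodular function~\cite{Edmonds70}.
Our cutting rule is the Jefferson--D'Hondt apportionment rule, which is also the standard way to cut sticks into equal pieces~\cite{RW18}.
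Our contributions are the case-free proof of Lemma~\ref{lem:single} and the observation that the round-robin order and a few cuts make grouping unnecessary.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and describes the greedy order.
Section~\ref{sec:single} treats a single bin.
Section~\ref{sec:general} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

An SMKP instance consists of a set $N$ of $n$ elements with costs $c(u)>0$, budgets $B_1,\ldots,B_m>0$, and a function $f:2^N\to\mathbb{R}_+$ given by a value oracle.
Write $c(S)=\sum_{u\in S}c(u)$ and $f(X\mid S)=f(S\cup X)-f(S)$, and abbreviate $f(\{u\}\mid S)$ to $f(u\mid S)$.
The function $f$ is normalized, monotone and submodular.
That is, $f(\emptyset)=0$ and $f(u\mid S)\ge f(u\mid T)\ge 0$ for all $S\subseteq T$ and all $u$.
A \emph{packing} is a family of disjoint sets $S_1,\ldots,S_m$ with $c(S_j)\le B_j$ for all $j$, and its union is called \emph{feasible}.
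We seek a packing whose union maximizes $f$.
Fix an optimal packing $OPT_1,\ldots,OPT_m$, with union $OPT$.

We use the following standard facts freely.
The function $f(\cdot\mid T)$ is again normalized, monotone and submodular.
Moreover, for $S\subseteq T$ and arbitrary sets $X,Y$,
\[
f(X)-f(T)\le f(X\mid T)\le f(X\mid S)
\qquad\text{and}\qquad
f(X\cup Y\mid T)\le f(X\mid T)+f(Y\mid T).
\]
Throughout, $k$ is a positive integer, and all ties are broken by a fixed rule.

\subsection{The Greedy Order}

The \emph{greedy order} $u_1,u_2,\ldots$ of a set $A\subseteq N$ lists all of its elements, with $u_i$ chosen among those not yet listed to maximize the density $f(u_i\mid\{u_1,\ldots,u_{i-1}\})/c(u_i)$.
A \emph{prefix} is a set $\{u_1,\ldots,u_i\}$, possibly empty.

\begin{lemma}
\label{lem:greedy}
If $Q\subseteq P$ are prefixes and $u\in A\setminus P$, then $f(Q)\ge \frac{f(u\mid P)}{c(u)}\cdot c(Q)$.
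\end{lemma}

\begin{proof}
Whenever an element $u_i\in Q$ was chosen, $u$ was available and had density at least $f(u\mid P)/c(u)$.
Hence $f(u_i\mid\{u_1,\ldots,u_{i-1}\})\ge \frac{f(u\mid P)}{c(u)}\cdot c(u_i)$.
Sum over $u_i\in Q$.
\end{proof}

\section{A Single Bin}
\label{sec:single}

In this section, we pack one bin so that it competes with $k$ bins at once.
Algorithm~\ref{alg:single} tries every combination of a greedy prefix of small elements with a set of large elements.
At most $k$ large elements fit in the bin, so there are $O(n^{k+1})$ candidates.

\begin{algorithm}[ht]
\KwIn{elements $N$, budget $B$, profit $f$, integer $k$.}
Let $\delta=B/(k+1)$. Call $u\in N$ \emph{small} if $c(u)\le\delta$ and \emph{large} otherwise.

Compute the greedy order of the small elements.

Call $L\cup Q$ a \emph{candidate} if $L$ is a set of large elements, $Q$ is a prefix, and $c(L\cup Q)\le B$.

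\Return a candidate $S$ maximizing $f(S)$.
\caption{\textsc{Single-Bin}}
\label{alg:single}
\end{algorithm}

\begin{lemma}
\label{lem:single}
Let $S$ be the output of Algorithm~\ref{alg:single}.
If each of $X_1,\ldots,X_k\subseteq N$ costs at most $B$, then
\[ f(X_1\cup\cdots\cup X_k)\le (k+2)\cdot f(S). \]
\end{lemma}

\begin{proof}
For $0\le b\le B$, let $Q_b$ be the longest prefix of cost at most $b$, and put $P=Q_B$.
Let $\rho$ be the largest density $f(u\mid P)/c(u)$ of a small element $u\notin P$, with $\rho=0$ if there is no such element.
We claim that
\begin{equation}
f(Q_b)\ge\rho\,(b-\delta)\qquad\text{for } 0\le b\le B. \label{eq:prefix}
\end{equation}
This is trivial if $\rho=0$.
Otherwise $Q_b$ is followed in the greedy order by a small element that takes the cost above $b$.
So $c(Q_b)>b-\delta$, and Lemma~\ref{lem:greedy} gives~\eqref{eq:prefix}.
Since $P$ is a candidate, taking $b=B$ yields
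\begin{equation}
f(S)\ge f(P)\ge k\rho\delta. \label{eq:slack}
\end{equation}

Now fix $i$.
Let $L$ be the set of large elements of $X_i$, and let $b=B-c(L)$.
Then $c(X_i\setminus L)\le b$, and $L\cup Q_b$ is a candidate.
Therefore,
\begin{align*}
f(X_i\mid P) &\le f(L\mid P)+\sum_{u\in X_i\setminus L}f(u\mid P)\\
&\le f(L\mid Q_b)+\rho b\\
&\le f(L\cup Q_b)+\rho\delta\\
&\le (1+1/k)\cdot f(S).
\end{align*}
The second line uses $Q_b\subseteq P$ and the definition of $\rho$, the third uses~\eqref{eq:prefix}, and the fourth uses the choice of $S$ and~\eqref{eq:slack}.
It follows that
\[ f(X_1\cup\cdots\cup X_k)\le f(P)+\sum_{i=1}^k f(X_i\mid P)\le f(S)+(k+1)\cdot f(S). \qedhere \]
\end{proof}

\section{The General Case}
\label{sec:general}

Section~\ref{sec:rounds} gives an algorithm that competes with every packing that leaves the $k$ largest bins empty.
Section~\ref{sec:cut} shows that, after a few cuts, little is lost by leaving them empty.
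Section~\ref{sec:final} combines the two.

\subsection{Pack the Bins in Rounds}
\label{sec:rounds}

Algorithm~\ref{alg:rr} visits each bin once and fills it with unused elements by calling Algorithm~\ref{alg:single}.
Its output is therefore a packing.

\begin{algorithm}[ht]
\KwIn{elements $N$, budgets $B_1\ge\cdots\ge B_m$, profit $f$, integer $k$.}
$T=\emptyset$.

\For{$r=1$ \KwTo $k$}{
  \ForEach{$j\in\{r,r+k,r+2k,\ldots\}$ with $j\le m$}{
    $S_j=$ \textsc{Single-Bin}$(N\setminus T,\,B_j,\,f(\cdot\mid T),\,k)$.

    $T=T\cup S_j$.
  }
}
\Return $T$ and its packing $S_1,\ldots,S_m$.
\caption{\textsc{Round-Robin}}
\label{alg:rr}
\end{algorithm}

\begin{lemma}
\label{lem:rr}
If $X\subseteq N$ has a packing that leaves the first $k$ bins empty, then the output of Algorithm~\ref{alg:rr} satisfies
\[ f(T)\ge(1-e^{-1}-3/k)\cdot f(X). \]
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_m$ be this packing, put $X_j=\emptyset$ for $j>m$, and let $W_j=X_j\cup\cdots\cup X_{j+k-1}$.
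Let $T_r$ be the set $T$ after round $r$, with $T_0=\emptyset$.

Suppose that bin $j$ is packed in round $r$, and let $T'\subseteq T_r$ be the set packed before it.
As the budgets are sorted, each of $X_j\setminus T',\ldots,X_{j+k-1}\setminus T'$ costs at most $B_j$.
By Lemma~\ref{lem:single},
\[ (k+2)\cdot f(S_j\mid T')\ge f(W_j\mid T')\ge f(W_j\mid T_r). \]
The sets $W_r,W_{r+k},\ldots$ cover $X$, since $r\le k$ and the first $k$ bins are empty.
Summing over the bins $j$ of round $r$, we get
\[ (k+2)\bigl(f(T_r)-f(T_{r-1})\bigr)\ge\sum_j f(W_j\mid T_r)\ge f(X\mid T_r)\ge f(X)-f(T_r). \]
This rearranges to $f(X)-f(T_r)\le\bigl(1-\frac1{k+3}\bigr)\bigl(f(X)-f(T_{r-1})\bigr)$.
After $k$ rounds,
\[ f(X)-f(T_k)\le e^{-k/(k+3)}\cdot f(X)\le(e^{-1}+3/k)\cdot f(X). \]
The last step uses that $e^{-x}$ is $1$-Lipschitz for $x\ge0$.
\end{proof}

\subsection{Cut the Largest Bins}
\label{sec:cut}

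We define a procedure \textsc{Cut} on positive budgets $B_1,\ldots,B_m$.
Let $\beta$ be the $k^2$-th largest of the quotients $B_j/i$, for $1\le j\le m$ and integers $i\ge1$, counted with multiplicity.
Only $i\le k^2$ is needed to compute it.
View bin $j$ as the interval $[0,B_j]$, and cut it at every multiple of $\beta$ in its interior.
\textsc{Cut} returns the resulting \emph{pieces} in order of non-increasing length.
We regard each piece as a bin whose budget is its length.

\begin{lemma}
\label{lem:cut}
Let $Y$ be feasible for the budgets $B_1,\ldots,B_m$, and let each $u\in Y$ have a weight $w(u)\in[0,\mu]$.
Then some $X\subseteq Y$ has a packing into the pieces that leaves the first $k$ pieces empty, and has total weight
\[ w(X)\ge w(Y)-k^2\mu-w(Y)/k. \]
\end{lemma}

\begin{proof}
The cuts correspond to the pairs $(i,j)$ with $B_j/i>\beta$, so there are fewer than $k^2$ of them.
The pieces of length $\beta$ correspond to the pairs with $B_j/i\ge\beta$, so there are at least $k^2$ of them.
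No piece is longer than $\beta$.
Hence the first $k^2$ pieces have the same length.

Take a packing of $Y$, and lay out the elements $u$ of bin $j$ as disjoint open intervals of length $c(u)$ in $[0,B_j]$.
Discard every element whose interval contains a cut.
This loses weight at most $k^2\mu$, and each remaining element lies within one piece.
Next, permute the contents of the first $k^2$ pieces so that the $k$ lightest contents come first, and discard those.
This loses weight at most $w(Y)/k$.
Let $X$ be what remains.
\end{proof}

\subsection{The Final Algorithm}
\label{sec:final}

We may assume that $\epsilon<1$.
Algorithm~\ref{alg:final} guesses up to $k^3$ elements together with their bins, cuts the remaining space, and runs \textsc{Round-Robin} on the pieces.
If a guess fills every bin exactly, there are no pieces and we take $T=\emptyset$.

\begin{algorithm}[ht]
\KwIn{elements $N$, budgets $B_1,\ldots,B_m$, profit $f$, constant $\epsilon\in(0,1)$.}
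Let $k=\lceil5/\epsilon\rceil$.

\ForEach{packing $E_1,\ldots,E_m$ whose union $E$ has at most $k^3$ elements}{
  Apply \textsc{Cut} to those residual budgets $B_j-c(E_j)$ that are positive.

  $T=$ \textsc{Round-Robin}$(N\setminus E,\,\text{the pieces},\,f(\cdot\mid E),\,k)$.

  Record $E\cup T$, where bin $j$ receives $E_j$ and the contents of its own pieces.
}
\Return the most profitable recorded solution.
\caption{The Complete Algorithm}
\label{alg:final}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pieces of bin $j$ have total length $B_j-c(E_j)$, so every recorded solution is feasible.
There are at most $(mn+1)^{k^3}$ guesses.
Each leads to at most $m+k^2$ calls of \textsc{Single-Bin}, and each call makes $O(n^{k+1})$ queries.
Thus the algorithm uses $(mn)^{O(1/\epsilon^3)}$ queries and arithmetic operations.

We turn to the ratio.
If $|OPT|\le k^3$, then $OPT$ is one of the guesses and we are done.
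Otherwise, list the elements of $OPT$ as $o_1,o_2,\ldots$ in any order, and give them the weights $w(o_i)=f(o_i\mid\{o_1,\ldots,o_{i-1}\})\ge0$.
Then $w(OPT)=f(OPT)$, and by submodularity every $Z\subseteq OPT$ satisfies
\[ f(Z)=\sum_{o_i\in Z}f(o_i\mid Z\cap\{o_1,\ldots,o_{i-1}\})\ge w(Z). \]

Consider the guess in which $E$ consists of the $k^3$ heaviest elements of $OPT$ and $E_j=E\cap OPT_j$.
The nonempty set $Y=OPT\setminus E$ is feasible for the residual budgets, and each of its elements weighs at most $\mu=f(OPT)/k^3$.
Lemma~\ref{lem:cut} gives a set $X\subseteq Y$ that can be packed into the pieces without using the first $k$, and for which
\[ f(E\cup X)\ge w(E)+w(X)\ge w(OPT)-k^2\mu-w(Y)/k\ge(1-2/k)\cdot f(OPT). \]

Let $\alpha=1-e^{-1}-3/k$, which lies in $[0,1]$ because $k\ge6$.
Lemma~\ref{lem:rr}, applied to $f(\cdot\mid E)$ and the pieces, gives $f(T\mid E)\ge\alpha\cdot f(X\mid E)$.
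Hence
\[ f(E\cup T)\ge f(E)+\alpha\cdot f(X\mid E)\ge\alpha\cdot f(E\cup X)\ge(1-e^{-1}-5/k)\cdot f(OPT). \]
Since $5/k\le\epsilon$, the theorem follows.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have given a short proof that SMKP has a deterministic combinatorial $(1-e^{-1}-\epsilon)$-approximation algorithm.
Its main point is that a bin can compete with the next $k$ bins in sorted order whether or not their budgets agree, so only the largest few bins need any preparation.
Our argument does not answer the question, raised in~\cite{FKNRS20}, of whether the ratio $1-e^{-1}$ can be attained exactly.

\end{document}
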